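# Robustness of Rényi Divergence Estimators of $s$-Concave Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rényi divergence estimator of an $s$-concave density on $\mathbb R^d$ reproduces the sample mean, so one expects a small fraction of outliers to ruin it. We show that, in total variation, this is true for $s\ge-1$ and false for $s<-1$. When the sampling distribution is within $\varepsilon$ of an $s$-concave one, the maximal asymptotic bias is $1$ in the first case. In the second it is exactly $\min(1,\kappa\varepsilon)$, where $\kappa=1+ds/(1+s)$. No $s$-concave estimator that preserves the mean and stays in the convex hull of the data has a smaller constant. The upper bound comes from a finite-sample inequality, and it gives consistency for $s<-1$ without moment or boundedness conditions. We also show that, as $s\searrow-\infty$, the estimator converges to a histogram on nested polytopes. This limit has no tuning parameter, is consistent for every quasi-concave density, and has breakdown point $1/(d+1)$.

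## 1. Introduction

### 1.1. Overview

For $s<0$, a function $f:\mathbb R^d\to[0,\infty]$ is called $s$-concave if $f=g^{1/s}$ for a closed convex $g:\mathbb R^d\to[0,\infty]$. It is called $(-\infty)$-concave, or quasi-concave, if the sets $\{f\ge t\}$ are closed and convex. Let $\mathcal P_s$ be the class of distributions with an $s$-concave density. These classes grow as $s$ decreases, starting from the log-concave class $\mathcal P_0$ and ending at $\mathcal P_{-\infty}$.

Maximum likelihood covers only part of this scale. It was studied for $s>-1/d$ by Seregin and Wellner (2010), and on the line the MLE fails to exist for $s<-1$ (Doss and Wellner, 2016). Koenker and Mizera (2010) proposed a convex program instead. Given an empirical measure $Q$ with convex support $K$, solve

$$
\min_{g\ge0\text{ convex}}\ L(g,Q)\equiv\int g\,dQ+\int_K\psi(g(x))\,dx,\qquad \psi'(y)=-y^{1/s},\tag{1.1}
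$$

and estimate the density by $g^{1/s}$. The dual problem maximizes a Rényi entropy of order $1+s$. Their Section 3.8 points to the range $s\le-1$ and to the limiting quasi-concave constraint. Koenker and Mizera (2018) develop methods for that range. The asymptotic theory we know of concerns $s>-1/d$, and its central result is the following.

**Theorem 1.1** (Han and Wellner, 2016, Theorems 2.2 and 2.5, Corollary 2.11). *Let $-1/(d+1)<s<0$. The population version of (1.1) maps each $Q$ with a first moment and full-dimensional convex support to a member of $\mathcal P_s$ with the same mean. This map is continuous from the Wasserstein distance to total variation.*

The log-concave analogue is due to Dümbgen, Samworth and Schuhmacher (2011), and Barber and Samworth (2021) made it quantitative. Wasserstein continuity gives no protection against gross errors. Indeed, preservation of the mean seems to exclude such protection, since a single outlier can move the mean of the fit anywhere.

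We ask whether the Rényi estimator can be robust nevertheless. The answer changes at $s=-1$ in every dimension. Put

$$
\kappa=\kappa_s=1+\frac{ds}{1+s}\quad(s<-1),\qquad \kappa_{-\infty}=d+1 .
$$

Let $\hat P_n$ be the estimator computed from an i.i.d. sample from an arbitrary distribution $Q$. For $-\infty\le s<-1$ we prove that, almost surely,

$$
\limsup_{n\to\infty} d_{TV}(\hat P_n,P_0)\le\kappa\,d_{TV}(Q,P_0)\qquad\text{for all }P_0\in\mathcal P_s .\tag{1.2}
$$

This bound is sharp at every contamination level, and no nontrivial bound holds for $s\ge-1$.

The constant has a geometric meaning. To match the mean of a remote outlier of mass $\varepsilon$, the estimator spreads mass over the cone that joins the bulk of the data to the outlier. In the worst case the relative height in this cone follows a $\mathrm{Beta}(1+1/s,d)$ law, whose mean is $1/\kappa$. So mass $\kappa\varepsilon$ leaves the bulk. The main work is to show that no other perturbation costs more.

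Robust shape-constrained estimators have been built by other means. Minimum distance estimators (Yatracos, 1985; Devroye and Lugosi, 2001) satisfy inequalities like (1.2), with dimension-free constants, on totally bounded classes. On the line, the closest work is the unimodal estimator of Birgé (1997) and the test-based estimators of Baraud and Birgé (2016) and Baraud, Halconruy and Maillard (2022). The last of these also covers $s<-1$. In higher dimensions, Polonik (1995) estimates convex level sets one at a time, and the estimated sets need not be nested. To our knowledge, neither robustness nor consistency was known for (1.1) with $s<-1$, and the limit at $s=-\infty$ had not been constructed.

Section 2 defines the estimator for all $s\in[-\infty,0)$. Section 3 gives the upper bounds and Section 4 the matching lower bounds. Section 5 lists questions that remain open. Proofs occupy Sections 6 and 7.

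### 1.2. Notation

We write $r=-1/s$, with $r=0$ for $s=-\infty$. Thus $s<-1$ means $r<1$, and then $\kappa=1+d/(1-r)\ge2$. In (1.1) we take $\psi(y)=y^{1-r}/(r-1)$, or $\psi(y)=-\log y$ if $r=1$.

Let $\mathcal Q$ be the set of finitely supported probability measures whose convex support $K$ has nonempty interior. Let $\mathcal G(K)$ be the set of continuous convex functions $K\to[0,\infty)$. A finite closed convex function on a polytope is continuous (Rockafellar, 1970, Theorem 10.2).

The volume of $A$ is $|A|$. We put $d_{TV}(P,P')=\sup_A|P(A)-P'(A)|$. For a finite signed measure $\nu$, we put $\|\nu\|_{\mathcal C}=\sup|\nu(C)|$, where $C$ ranges over convex Borel sets.

## 2. The divergence estimator for all negative indices

### 2.1. Existence and characterization

For $s<-1/d$ the solution of (1.1) may vanish somewhere, and $g^{1/s}$ may then have mass less than one. We place the missing mass at one point. Let $\overline{\mathcal P}_s$ be the class of probability measures $f\,dx+\sigma\delta_\zeta$ with $f$ $s$-concave, $\sigma\ge0$, and $f(\zeta)=\infty$ if $\sigma>0$. The next result extends the convex-order characterization of Han and Wellner (2016, Section 2.3).

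**Theorem 2.1.** *Let $-\infty<s<0$ and $Q\in\mathcal Q$. Then $L(\cdot,Q)$ has a unique minimizer $g$ in $\mathcal G(K)$. It is affine on each simplex of a triangulation of $K$ with vertices in the support of $Q$.*

*Put $f=g^{-r}\mathbf 1_K$. There is a probability measure $P=f\,dx+\sigma\delta_\zeta$, with $g(\zeta)=0$ if $\sigma>0$, such that*

$$
\int h\,dP\le\int h\,dQ\ \text{ for all continuous convex }h\text{ on }K,\qquad \int g\,dP=\int g\,dQ .\tag{2.1}
$$

*Conversely, any $g\in\mathcal G(K)$ for which such a $P$ exists is the minimizer.*

We write $P=\Pi_sQ$. By (2.1), $\Pi_s$ preserves the mean and is affine equivariant.

Call $H:K\to\mathbb R$ *admissible* if $g+aH$ is closed and convex for some $a>0$. Then (2.1) gives

$$
\int H\,dP\le\int H\,dQ\qquad\text{for every admissible }H.\tag{2.2}
$$

**Remark 2.2.** Taking $H=(1-g/b)_+$ and $b\searrow0$ gives $\sigma\le Q(g=0)$. The set $\{g=0\}$ is convex and null, so it lies in a hyperplane. Hence $\sigma\le d/n$ for $n$ observations in general position. Dropping the atom and renormalizing $f$ cannot increase the distance to an absolutely continuous distribution. Our upper bounds on such distances therefore hold for the renormalized density too.

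**Example 2.3.** Let $d=1$, $s<-1$ and $Q=(1-\varepsilon)\delta_0+\varepsilon\delta_1$ with $0<\kappa\varepsilon\le1$. Then

$$
\Pi_sQ=(1-\kappa\varepsilon)\delta_0+\kappa\varepsilon\,\mathrm{Beta}(1-r,1).
$$

Indeed, this measure has mean $\varepsilon$ and its $g$ is linear, so (2.1) holds.

### 2.2. The limit as $s\searrow-\infty$

For $d=1$, Han and Wellner (2016, Theorem 2.16) identify the limit as $s\nearrow0$ with the log-concave MLE. The other end of the scale also has a limit, in every dimension. Write $f_s$ for the function $f$ of Theorem 2.1.

**Theorem 2.4.** *Let $Q\in\mathcal Q$. Up to null sets, there is exactly one $f:K\to[0,\infty]$ with finitely many values such that:*

1. *$\int hf\le\int h\,dQ$ for all $h\in\mathcal G(K)$;*
2. *for each $t\in[0,\infty)$, equality holds for some $h\in\mathcal G(K)$ with $\{h=0\}=\{f>t\}$.*

*Its upper level sets can be taken to be convex hulls of support points of $Q$. As $s\searrow-\infty$, we have $f_s\to f$ in $L_1$, and $\Pi_sQ$ converges weakly to a measure*

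$$
\Pi_{-\infty}Q=f\,dx+\sigma\delta_\zeta\in\overline{\mathcal P}_{-\infty}
$$

*with the same mean as $Q$.*

Thus $f$ is a histogram with a maximin property. Subject to condition 1, it cannot be raised on part of $\{f\le t\}$ without being lowered on another part of that set.

## 3. Stability in total variation

### 3.1. Finite-sample inequalities

We treat contamination and sampling error together. Say that $Q$ is *$(\varepsilon,\Delta)$-close* to $P_0$ if there are finite signed measures $\mu,\nu$ with

$$
Q-P_0=\mu+\nu,\qquad \mu^+(\mathbb R^d)\le\varepsilon,\qquad\|\nu\|_{\mathcal C}\le\Delta .
$$

For example, let $\mathbb Q_n$ be the empirical measure of a sample from $P_0$, and let an adversary replace $\varepsilon n$ of the points. The result is $(\varepsilon,\|\mathbb Q_n-P_0\|_{\mathcal C})$-close to $P_0$.

For a density $f_0$ and $\Lambda\ge0$, let

$$
\tau(\Lambda)=\inf_{t>0}\Big\{1-\int_{\{f_0\ge t\}}f_0\wedge te^\Lambda\Big\}.
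$$

Monotone convergence shows that $\tau(\Lambda)\to0$ as $\Lambda\to\infty$.

**Theorem 3.1.** *Let $-\infty<s<-1$, let $P_0\in\mathcal P_s$ have density $f_0$, and let $Q\in\mathcal Q$ be $(\varepsilon,\Delta)$-close to $P_0$. For every $\Lambda\ge0$,*

$$
d_{TV}(\Pi_sQ,P_0)\le\kappa\Big\{\varepsilon+\tau(\Lambda)+6\sqrt{e^{|s|\Lambda}\Delta}\Big\}.
$$

The next bound remains useful as $s\searrow-\infty$, and it requires only quasi-concavity of $f_0$.

**Theorem 3.2.** *Let $-\infty\le s<-1$, let $P_0\in\mathcal P_{-\infty}$ have density $f_0$, and let $Q\in\mathcal Q$ be $(\varepsilon,\Delta)$-close to $P_0$. For every $\Lambda\ge0$,*

$$
d_{TV}(\Pi_sQ,P_0)\le(d+1)\Big\{\varepsilon+\tau(\Lambda)+7\sqrt{|s|^{-1}+(1+\Lambda)\Delta}\Big\}.
$$

### 3.2. Consistency without moments

In contrast with Theorem 1.1, weak convergence is now enough.

**Corollary 3.3.** *Let $Q_n\in\mathcal Q$ converge weakly to a probability measure $Q$.*

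1. *If $-\infty\le s<-1$ and $P_0\in\mathcal P_s$, then $\limsup_n d_{TV}(\Pi_sQ_n,P_0)\le\kappa\,d_{TV}(Q,P_0)$.*
2. *If $s_n\to-\infty$ and $P_0\in\mathcal P_{-\infty}$, then $\limsup_n d_{TV}(\Pi_{s_n}Q_n,P_0)\le(d+1)\,d_{TV}(Q,P_0)$.*

Empirical measures converge weakly almost surely, and they eventually belong to $\mathcal Q$ if $d_{TV}(Q,P_0)<1$. This gives (1.2).

In particular, $\Pi_s\mathbb Q_n$ is strongly consistent on all of $\mathcal P_s$ when $s<-1$. The estimator $\Pi_{-\infty}\mathbb Q_n$ is strongly consistent for every quasi-concave density, however heavy its tails and whether or not it is bounded. So is $\Pi_{s_n}\mathbb Q_n$ for any indices $s_n\to-\infty$, which may depend on the data.

### 3.3. Risk bounds in dimension one

Let $\mathcal F_{s,m}$ consist of the bounded $s$-concave functions $\phi$ on $\mathbb R$ whose positivity set is a compact interval made of at most $m$ subintervals, on each of which $\phi^s$ is affine. For $s=-\infty$ we require instead that $\phi$ be constant inside each subinterval. If all observations coincide, we set $\Pi_s\mathbb Q_n=\mathbb Q_n$.

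**Theorem 3.4.** *Let $d=1$ and $-\infty\le s<-1$. Let $\mathbb Q_n$ be the empirical measure of $n$ i.i.d. observations from any $Q$. For every distribution $P_0$ with a density $f_0$,*

$$
\mathbb E\,d_{TV}(\Pi_s\mathbb Q_n,P_0)\le\kappa\Big\{d_{TV}(Q,P_0)+\inf_{m\ge1,\ \phi\in\mathcal F_{s,m}}\Big(\|f_0-\phi\|_1+C\sqrt{m/n}\Big)\Big\},
$$

*where $C$ is a universal constant.*

Standard piecewise linear and piecewise constant approximation bounds the infimum as follows.

- It is $O(n^{-1/2})$ if $f_0\in\mathcal F_{s,m}$ for some $m$.
- It is $O(n^{-2/5})$ if $s$ is finite and $f_0$ is $s$-concave and bounded away from $0$ and $\infty$ on its support.
- It is $O(n^{-1/3})$ if $s=-\infty$ and $f_0$ is unimodal, bounded and compactly supported.

Baraud, Halconruy and Maillard (2022, Theorem 1) prove a bound of this form for their test-based estimator, with constant $2$. The Rényi estimator reaches that constant at $s=-\infty$.

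## 4. Maximal bias of the divergence estimator

### 4.1. The exact bias curve

Let $T$ map $\mathcal Q$ to probability measures, and let $0<\varepsilon<1$. Define the maximal asymptotic bias $B_s(T,\varepsilon)$ as the least $b$ such that

$$
\limsup_n d_{TV}(T(\mathbb Q_n),P_0)\le b\quad\text{almost surely}
$$

whenever $P_0\in\mathcal P_s$ and the sample is i.i.d. from some $Q$ with $d_{TV}(Q,P_0)\le\varepsilon$. The breakdown point is the infimum of those $\varepsilon$ for which $B_s(T,\varepsilon)=1$.

**Theorem 4.1.** *For every $d\ge1$ and $0<\varepsilon<1$,*

$$
B_s(\Pi_s,\varepsilon)=\begin{cases}1,&-1\le s<0,\\ \min(1,\kappa\varepsilon),&-\infty\le s<-1.\end{cases}
$$

*The breakdown point is therefore $0$ for $s\ge-1$, is $(1+s)/(1+(d+1)s)$ for $-\infty<s<-1$, and is $1/(d+1)$ for $s=-\infty$.*

The lower bound uses only uniform distributions on convex bodies, contaminated at a single point.

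### 4.2. Optimality among mean-preserving estimators

Both the threshold and the constant are forced by the shape constraint together with preservation of the mean.

**Theorem 4.2.** *Let $T:\mathcal Q\to\overline{\mathcal P}_s$ be any map such that $T(Q)$ is concentrated on the convex support of $Q$ and has the same mean as $Q$. Put $B=B_s(T,\varepsilon)$.*

1. *If $-1\le s<0$, then $B=1$.*
2. *If $-\infty\le s<-1$, then either $B=1$ or $\varepsilon\le B/\kappa+dB^2/(1-B)$. In particular,*
$$
\liminf_{\varepsilon\searrow0}B_s(T,\varepsilon)/\varepsilon\ge\kappa .
$$

## 5. Discussion

### 5.1. Limits off the model

For $s<-1$, the criterion (1.1) is unbounded below when $K$ has infinite volume, and we have not defined a projection of a general $Q$. Corollary 3.3 bounds the estimator's distance to the model without asserting that the estimator converges. We leave open which $Q\notin\mathcal P_s$ give convergence.

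### 5.2. Rates in higher dimensions

Suppose $f_0$ is bounded away from $0$ and $\infty$ on its support. Then $\tau(\Lambda)=0$ for some $\Lambda$, and our bounds read $\kappa\varepsilon+O(\sqrt\Delta)$. The classical estimates for empirical processes indexed by convex sets (Dudley, 2014) make the second term of order $n^{-\min\{1/4,\,1/(d+1)\}}$, up to logarithmic factors. The first term is sharp. We do not claim this for the second, which Theorem 3.4 improves when $d=1$.

## 6. Proofs

### 6.1. Proofs for Section 2

**Proof of Theorem 2.1.** Write $Q=\sum_{i\le N}q_i\delta_{x_i}$ with all $q_i>0$. For $z\in[0,\infty)^N$, let $g_z$ be the greatest convex function on $K$ with $g_z(x_i)\le z_i$ for all $i$. It is affine on the simplices of a triangulation with vertices among the $x_i$.

Put $\Phi(z)=\sum q_iz_i+\int_K\psi(g_z)$. This function is lower semicontinuous by Fatou's lemma. It is coercive because $\psi(g_z)\ge\psi(\max z_i)$ and $\psi(y)/y\to0$ as $y\to\infty$. Moreover $L(g_z,Q)\le\Phi(z)$ for all $z$, while $\Phi(z)\le L(g,Q)$ when $z_i=g(x_i)$. So a minimizer of $\Phi$ yields a minimizer $g$ of $L$. Strict convexity of $\psi$ gives uniqueness.

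Differentiate $L$ along $g+th$ at $t=0+$, using monotone convergence, and along $(1+t)g$ at $t=0$. This gives

$$
\int hf\le\int h\,dQ\quad(h\in\mathcal G(K)),\qquad\int gf=\int g\,dQ.\tag{6.1}
$$

In particular $\sigma=1-\int f\ge0$.

Let $Z=\{g=0\}$. If $\ell$ is affine and positive on $Z$, then $g+t\ell\ge g/2$ for small $t>0$. Dominated convergence then gives $\int\ell f\le\int\ell\,dQ$. If $Z$ is empty, equality follows for all affine $\ell$. Otherwise, adding constants to $\ell$ shows that

$$
\int\ell\,dQ-\int\ell f\ge\sigma\min_Z\ell\qquad\text{for all affine }\ell .
$$

In either case the left side equals $\sigma\ell(\zeta)$ for some point $\zeta$. If $\sigma>0$, the separation theorem gives $\zeta\in Z$.

Now let $h$ be continuous and convex, and let $\ell\le h$ be affine. Applying (6.1) to $h-\ell$ gives $\int h\,dQ-\int hf\ge\sigma\ell(\zeta)$. Taking the supremum over $\ell$ proves (2.1).

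Conversely, (2.1) and convexity of $\psi$ give, for every $\tilde g\in\mathcal G(K)$,

$$
L(\tilde g,Q)-L(g,Q)\ge\int(\tilde g-g)\,dQ-\int(\tilde g-g)f\ge0.\qquad\square
$$

**Proof of Theorem 2.4.** Take any sequence $s\to-\infty$. Along a subsequence, all the minimizers $g_s$ are affine on the simplices of one triangulation. The members of $\mathcal G(K)$ with this property form a polyhedral cone, which is finitely generated. Along a further subsequence we therefore have

$$
g_s=\sum_{j\in J}a_{j,s}h_j,\qquad a_{j,s}>0,\qquad a_{j,s}^{-r}\to c_j\in[0,\infty],
$$

for a fixed finite family $(h_j)$ in that cone. Since $r\to0$, for every $x\in K$,

$$
f_s(x)\to f(x):=\min\{c_j:h_j(x)>0\},\qquad\text{where }\min\emptyset=\infty .
$$

By Fatou's lemma, $f$ is finite almost everywhere. So on each simplex some $h_j$ with $c_j<\infty$ is not identically zero. On that simplex, eventually $f_s\le(c_j+1)(1+h_j^{-1/2})$, which is integrable. Hence $f_s\to f$ in $L_1$, and condition 1 follows from (6.1).

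The two parts of (6.1) force $\int h_jf_s=\int h_j\,dQ$ for each $j\in J$, and these equalities pass to the limit. Thus $h=\sum_{c_j\le t}h_j$ verifies condition 2. Its zero set is a convex union of faces of the triangulation, and hence a convex hull of support points.

For uniqueness, suppose $f$ and $f'$ satisfy both conditions and differ on a set of positive measure. Let $t$ be the essential infimum of $f\wedge f'$ on $\{f\ne f'\}$. Both functions take finitely many values, so we may assume that $f=t<f'$ on a set of positive measure. Also $f'\ge f$ almost everywhere on $\{f\le t\}$. With $h$ from condition 2 for $f$, we get $\int hf'>\int hf=\int h\,dQ$. This contradicts condition 1 for $f'$.

Hence the whole family $f_s$ converges in $L_1$. Since mass and mean are preserved, $\sigma_s$ and $\sigma_s\zeta_s$ converge too. Along the subsequence, any atom lies in the common zero set of the $h_j$. This set is closed, and $f=\infty$ on it. $\square$

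### 6.2. Proofs for Section 3

The first two proofs share a reduction. We may assume $\Delta>0$. Fix $\underline t>0$ and put

$$
A=\{f_0\ge\underline t\},\qquad\phi=(f_0\wedge\underline te^\Lambda)\mathbf 1_A,\qquad\tau=1-\int\phi .
$$

It suffices to prove the bounds with $\tau$ in place of $\tau(\Lambda)$. For $P=\Pi_sQ=f\,dx+\sigma\delta_\zeta$,

$$
d_{TV}(P,P_0)=1-\int f\wedge f_0\le\sigma+\int(f-\phi)_+ .\tag{6.2}
$$

Given a Borel function $H:K\to[0,1]$, let $\tilde H=H\mathbf 1_{K\cap A}+\mathbf 1_{A^c}$. Then $\int H\,dQ\le\int\tilde H\,dQ$ and $\int_KH\phi=\int\tilde H\phi$. Since $Q=P_0+\mu+\nu$, it follows that

$$
\int H\,dQ-\int_KH\phi\le\varepsilon+\tau+2\Delta+\int_{K\cap A}H\,d\nu .\tag{6.3}
$$

In each proof we construct an $H$ for which (2.2) links (6.2) to (6.3).

**Proof of Theorem 3.1.** The function $G=\phi^s$ is closed, convex, and infinite off $A$. On $A$ we have $b\le G\le M$, where $M=\underline t^{\,s}$ and $b=Me^{-|s|\Lambda}$.

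Let $0<a\le b$. Let $w$ be the greatest convex minorant of $(g+a)\wedge(g\vee G)$ on $K$, and put $H=(w-g)/a$. By Lemma 7.1, $H$ is admissible, takes values in $[0,1]$, and vanishes where $f\le\phi$.

The function
$$
g+a(1-g/b)_+=g\vee\{a+(1-a/b)g\}
$$
is convex and lies below both $g+a$ and $g\vee b$. Hence $H\ge(1-g/b)_+$. In particular $H=1$ on $\{g=0\}$. Since $\kappa\ge2$, we also get

$$
J:=1-\kappa H\le\mathbf 1_{\{g>b/2\}} .
$$

Put $f_a=(g+a)^{-r}$. On $\{g>b/2\}$ we have $1-f_a/f\le2a/b$.

For $0<\theta<1$, apply Lemma 7.1 with $\theta^{1/r}G$ in place of $G$. This gives a function $w_\theta$ with $g\le w_\theta\le w$, and a set $S_\theta$. Up to null sets, and within $K$,

$$
\{\phi<\theta f_a\}\subset S_\theta\subset\{\phi<\theta f\},\qquad\text{and}\qquad\int_{S_\theta}Jw_\theta^{-r}\le0 .
$$

Since $f_a\le w_\theta^{-r}\le f$,

$$
\begin{aligned}
\int_{\{\phi<\theta f\}}Jf&\le\int_{S_\theta}J\,(f-w_\theta^{-r})+\int_{\{\phi<\theta f\}\setminus S_\theta}Jf\\
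&\le\frac{2a}b+\int_{\{g>b/2,\ \theta f_a\le\phi<\theta f\}}f .
\end{aligned}
$$

For fixed $x$, the set of $\theta\in(0,1)$ with $\theta f_a\le\phi<\theta f$ has length at most $1-f_a/f$. Integrating over $\theta$ therefore gives $\int_K J(f-\phi)_+\le4a/b$. Equivalently,

$$
\int(f-\phi)_+\le\kappa\int_KH(f-\phi)+4a/b .
$$

By (2.2), $\sigma+\int Hf\le\int H\,dQ$. Combining these inequalities with (6.2) and (6.3),

$$
d_{TV}(P,P_0)\le\kappa\Big(\varepsilon+\tau+2\Delta+\int_{K\cap A}H\,d\nu\Big)+\frac{4a}b .
$$

At each point of $K\cap A$, either $w=g$ or $g\le w\le G\le M$. So on $K\cap A$,

$$
aH=\int_0^M\big(\mathbf 1_{\{g\le y\}}-\mathbf 1_{\{w\le y\}}\big)\,dy .
$$

The sets in this formula are convex, so $\int_{K\cap A}H\,d\nu\le2M\Delta/a$.

Let $\xi=\sqrt{M\Delta/b}$. If $\xi>1$ the theorem is trivial. Otherwise take $a=b\xi$, and use $\Delta\le\xi$ and $4\xi\le2\kappa\xi$. $\square$

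**Proof of Theorem 3.2.** By the $L_1$ convergence in Theorem 2.4, we may assume that $s$ is finite.

Fix $0<\gamma\le1$, and consider the grid $t_i=e^{\xi+i\gamma}$, $i\in\mathbb Z$. Let $f^\downarrow$ and $\phi^\downarrow$ be $f$ and $\phi$ rounded down to this grid, with $0$ left unchanged. If $\xi$ is uniform on $[0,\gamma)$, then so is $\log(f/f^\downarrow)$ wherever $0<f<\infty$. Averaging shows that we can fix $\xi$ with

$$
\int_K(f^\downarrow/f)^{|s|}f\le r/\gamma .\tag{6.4}
$$

Let $K_i=\{f\ge t_i\}$ and $A_i=\{\phi\ge t_i\}$. Let $h_i$ be the greatest convex minorant of $\mathbf 1_{K_i\setminus A_i}$ on the polytope $K_i$. Both families of sets decrease in $i$, so $h_i\le h_{i+1}$ on $K_{i+1}$. Thus

$$
\bar H:=\sup_ih_i\mathbf 1_{K_i}
$$

equals $h_i$ on $K_i\setminus K_{i+1}$, and vanishes where $f^\downarrow\le\phi^\downarrow$.

By Corollary 7.2, $|K_i\setminus A_i|\le(d+1)\int_{K_i\setminus A_i}\bar H$. Multiply by $t_i-t_{i-1}$ and sum over $i$ to obtain

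$$
\int(f^\downarrow-\phi^\downarrow)_+\le(d+1)\int_K\bar H(f^\downarrow-\phi^\downarrow).
$$

Rounding changes each of $f$ and $\phi$ by at most $\gamma$ in $L_1$. Hence

$$
\int(f-\phi)_+\le(d+1)\Big\{\int_K\bar H(f-\phi)+\tfrac32\gamma\Big\}.\tag{6.5}
$$

The function $\bar H$ need not be admissible, so we approximate it from below. Put $Y_i=t_i^s$, so that $K_i=\{g\le Y_i\}$, and let

$$
H_i=(h_i-g/Y_i)_+\mathbf 1_{K_i}.
$$

Suppose $\ell$ is an affine minorant of $Y_ih_i$ on $K_i$ that exceeds $g$ somewhere in $K_i$. Then $\ell\le g$ on $K\setminus K_i$. Otherwise $\ell>g$ along a segment containing a point where $g=Y_i$, contrary to $\ell\le Y_i$ on $K_i$. So $g+Y_iH_i$ is the supremum of $g$ and all such $\ell$, and it is closed and convex.

Let $i_1$ be the first index with $t_i>\underline te^\Lambda$. For $i\ge i_1$ we have $A_i=\emptyset$ and $h_i=1$. For $i\le i_1$ we have $Y_i\ge Y_{i_1}$, so $H=\sup_{i\le i_1}H_i$ is admissible with $a=Y_{i_1}$. It satisfies $H\le\bar H$, and $H=1$ on $\{g=0\}$. On each $K_i\setminus K_{i+1}$,

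$$
\bar H-H\le g/Y_i=(f^\downarrow/f)^{|s|}.
$$

Thus (2.2) and (6.4) give

$$
\sigma+\int\bar Hf\le\int\bar H\,dQ+r/\gamma .\tag{6.6}
$$

It remains to bound $\int_{K\cap A}\bar H\,d\nu$. If $t_i\le\underline t$, then $h_i=0$ on $A$. At most $\Lambda/\gamma+1$ indices satisfy $\underline t<t_i\le\underline te^\Lambda$. For convex $C\subset K_i$,

$$
h_i\mathbf 1_C=\mathbf 1_C-\int_0^1\mathbf 1_{C\cap\{h_i\le y\}}\,dy .
$$

Taking $C=K_i\cap A$ and $C=K_{i+1}\cap A$ shows that each such index contributes at most $4\Delta$. The set $K_{i_1}\cap A$ contributes at most $\Delta$.

Combining this with (6.2), (6.3), (6.5) and (6.6) yields

$$
d_{TV}(P,P_0)\le(d+1)\{\varepsilon+\tau+\tfrac32\gamma+7E/\gamma\},\qquad E=r+(1+\Lambda)\Delta .
$$

Take $\gamma=2\sqrt E$ if this is at most $1$. Otherwise the theorem is trivial. $\square$

**Proof of Corollary 3.3.** Let $\varepsilon=d_{TV}(Q,P_0)$. The measure $Q'=Q\wedge P_0$ is absolutely continuous and has mass $1-\varepsilon$. By Skorohod's theorem, take $X_n\sim Q_n$ and $X\sim Q$ with $X_n\to X$ almost surely. Define

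$$
Q_n'(B)=\mathbb E\Big[\mathbf 1_B(X_n)\frac{dQ'}{dQ}(X)\Big].
$$

Then $Q_n'\le Q_n$, the mass of $Q_n'$ is $1-\varepsilon$, and $Q_n'\to Q'$ weakly. By Lemma 7.3, $\Delta_n=\|Q_n'-Q'\|_{\mathcal C}\to0$.

Taking $\nu=Q_n'-Q'$ and $\mu=(Q_n-Q_n')-(P_0-Q')$ shows that $Q_n$ is $(\varepsilon,\Delta_n)$-close to $P_0$. Apply Theorem 3.1 or 3.2, let $n\to\infty$, and then let $\Lambda\to\infty$. $\square$

**Proof of Theorem 3.4.** We claim that, for every $Q\in\mathcal Q$ and $\phi\in\mathcal F_{s,m}$,

$$
1-\int f\wedge\phi\le\kappa\sup_U\Big\{Q(U)-\int_U\phi\Big\},\tag{6.7}
$$

where $U$ ranges over unions of at most $m+2$ intervals.

First let $s$ be finite. Put $G=\phi^s$ and $V=\{x\in K:g<G\}$. This set is a union of at most $m+2$ intervals: one for each piece of $G$, and one on each side of its domain.

Call the kinks of $g$ and the endpoints of $K$ knots. On the closed interval $I$ between two consecutive knots, $g$ is affine. Hence $I\setminus V$ is a closed interval or is empty. Define $H$ on $I$ as the greatest convex minorant of $\mathbf 1_V$.

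Then $H=\mathbf 1_V$ at the knots, so $H$ is continuous and piecewise linear. Its concave kinks occur only at kinks of $g$, so it is admissible. On each component of $V$, it equals $1$ from the first knot to the last and is monotone on either side. Therefore $\{H>t\}$ is a union of at most $m+2$ intervals for $0<t<1$. A zero of $g$ is a knot in $V$, so $H=1$ there.

Consider an interval on which $H$ runs linearly between $0$ and $1$, and use $y=H$ as its coordinate. The ratio $g/y$ is nonincreasing. The ratio $G/g$ has convex sublevel sets, is at most $1$ at $y=0$, and exceeds $1$ for $y>0$. So it is nondecreasing. It follows that

$$
y^r(f-\phi)=(g/y)^{-r}(1-\phi/f)
$$

is nondecreasing. Chebyshev's integral inequality with weight $y^{-r}$ gives $\int y(f-\phi)\ge\frac{1-r}{2-r}\int(f-\phi)$ on this interval.

Since $(2-r)/(1-r)=\kappa$, summing over the intervals and using (2.2) gives

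$$
\sigma+\int(f-\phi)_+\le\kappa\Big(\int H\,dQ-\int_KH\phi\Big).
$$

Writing $H=\int_0^1\mathbf 1_{\{H>t\}}\,dt$ proves (6.7).

Now let $s=-\infty$, and merge adjacent pieces on which $\phi$ has the same value. For finite $s'<-1$, define a continuous piecewise linear $G_{s'}$ on the support of $\phi$, with the same pieces. It equals $\phi^{s'}$ on the modal piece. On any other piece, where $\phi$ has value $c$ say, it equals $c^{s'}$ at the outer endpoint. For large $|s'|$ this function is convex, and $G_{s'}^{1/s'}\to\phi$ boundedly almost everywhere. So (6.7) passes to the limit by Theorem 2.4.

Inequality (6.7) also holds for a point mass $Q$, with $f=0$. Apply it to $\mathbb Q_n$, and note that

$$
d_{TV}(\Pi_s\mathbb Q_n,P_0)\le1-\int f\wedge\phi+\int(\phi-f_0)_+,
$$

$$
\mathbb Q_n(U)-\int_U\phi\le(\mathbb Q_n-Q)(U)+d_{TV}(Q,P_0)+\int(f_0-\phi)_+ .
$$

The sets $U$ form a class of VC dimension $2(m+2)$. Hence $\mathbb E\sup_U|(\mathbb Q_n-Q)(U)|\le C\sqrt{m/n}$ (Devroye and Lugosi, 2001, Chapters 3 and 4). $\square$

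### 6.3. Proofs for Section 4

Both lower bounds use one construction. Let $e=(0,\dots,0,1)$. Write a point of height $y<1$ as $x=((1-y)u,y)$, so that $dx=(1-y)^{d-1}du\,dy$. Fixing $u$ gives a ray from $e$. When $d=1$ there is a single ray, of measure one.

Let $U_\rho$ be the uniform distribution on the convex set

$$
S_\rho=\{u\in[0,1]^{d-1},\ -\rho\le y\le0\},
$$

and put $Q_\rho=(1-\varepsilon)U_\rho+\varepsilon\delta_e$.

Let $T$ be as in Theorem 4.2, and suppose $B_s(T,\varepsilon)<D<1$. Sample from $Q_\rho$ and apply Lemma 7.3 to the observations in $S_\rho$. For each $\rho$ this produces a $Q\in\mathcal Q$, supported in $S_\rho\cup\{e\}$, such that

$$
\|Q-Q_\rho\|_{\mathcal C}\le\rho,\qquad d_{TV}(P,U_\rho)<D,\qquad\text{where }P=T(Q)=f\,dx+\sigma\delta_\zeta .\tag{6.8}
$$

We take $f=0$ off $\mathrm{conv}(S_\rho\cup\{e\})$. Below, $o(1)$ refers to $\rho\to0$. From (6.8) and preservation of the mean,

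$$
P(y>0)\le D,\qquad\int_{\{y>0\}}y\,dP=\varepsilon+o(1).\tag{6.9}
$$

Since $|S_\rho|=O(\rho)$, (6.8) also gives $U_\rho(f\ge\rho^{-1/2})\ge1-D-o(1)$. By Fubini's theorem, some horizontal section of $S_\rho\cap\{f\ge\rho^{-1/2}\}$ meets a set $\Gamma$ of rays of measure $\theta\ge1-D-o(1)$.

For $x$ of height $y>0$, let $C_x$ be the cone with apex $x$ over this section. Its volume is at least $\theta y/d$, and $f\ge f(x)\wedge\rho^{-1/2}$ on it. Fix $y_0\in(0,1)$. Since $\int f\le1$, for small $\rho$ we have

$$
f\le N:=\frac{2d}{(1-D)y_0}\quad\text{on }\{y\ge y_0\}.\tag{6.10}
$$

In particular, $P$ has no atom in $\{y\ge y_0\}$.

**Proof of Theorem 4.2.** Suppose $s\ge-1$, so that $1/f$ is convex. Let $x$ have height at least $y_0$, with $f(x)>0$. Integrating $f$ over $C_x$ gives

$$
1\ge\theta y_0\int_0^1\frac{(1-t)^{d-1}}{\rho^{1/2}+t/f(x)}\,dt .
$$

Since $1/t$ is not integrable at $0$, it follows that $f\to0$ uniformly on $\{y\ge y_0\}$. Then (6.9) gives $\varepsilon\le y_0$, which is false for small $y_0$. Hence $B=1$.

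Now suppose $s<-1$. Restrict $f$ to a ray in $\Gamma$, and let $y_0\le y\le y'<1$. For finite $s$, convexity and (6.10) give, uniformly,

$$
f(y)^s\le\rho^{|s|/2}+\frac{y+\rho}{y'}f(y')^s\le(1+o(1))\frac y{y'}f(y')^s .
$$

For $s=-\infty$, quasi-concavity gives $f(y)\ge f(y')$. In both cases $y^rf(y)$ is within a factor $1+o(1)$ of the nonincreasing function $\sup_{y'\ge y}(y')^rf(y')$.

Let $m(y_0)$ be the mean of the density proportional to $y^{-r}(1-y)^{d-1}$ on $[y_0,1]$. By Chebyshev's integral inequality and (6.9), the rays in $\Gamma$ contribute at most $m(y_0)D+o(1)$ to $\int_{\{y\ge y_0\}}yf$.

For the remaining rays, let $0<t\le N$ and suppose $\{f\ge t\}$ has greatest height $\bar y\ge y_0$. This set contains a cone $C_x$ with $x$ of height $\bar y$. So its part in $\{y>0\}$ has volume at least $\theta\bar y/d-O(\rho)$. Of that part, volume at most $(1-\theta)\bar y$ lies on rays outside $\Gamma$. Integrating over $t$ shows that these rays contribute at most

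$$
\frac{d(1-\theta)}\theta P(y>0)+o(1)\le\frac{dD^2}{1-D}+o(1).
$$

By (6.9), $\varepsilon\le y_0+m(y_0)D+dD^2/(1-D)$. As $y_0\searrow0$, we have $m(y_0)\to(1-r)/(d+1-r)=1/\kappa$. Finally let $D\searrow B$. $\square$

**Proof of Theorem 4.1.** The case $s\ge-1$ follows from Theorem 4.2. For $s<-1$, the upper bound follows from Corollary 3.3. It remains to show that (6.8), with $T=\Pi_s$, implies $D\ge\kappa\varepsilon$.

If $s=-\infty$, Theorem 2.4 lets us replace $s$ by finite indices $s(\rho)\to-\infty$ while retaining (6.8). So we may assume $0<r<1$, with $r$ either fixed or tending to $0$.

Put $g=\infty$ off $K$, and let $a=g(e)$ and $k(u)=g(u,0)$. By (6.10), $a^{-r}\le N$, so $a>0$. Every simplex of the triangulation that meets $\{y>0\}$ has $e$ as a vertex, and its other vertices lie in $\{y\le0\}$. Therefore

$$
g=ay+(1-y)k(u)\qquad\text{for }0\le y<1 .
$$

By convexity, the same formula is a lower bound for $g$ when $y<0$.

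Let $c=a\sqrt\rho$, and define

$$
H=\frac{(ay+c(1-y)-g)_+}c,\qquad h(u)=\Big(1-\frac{k(u)}c\Big)_+,\qquad\bar h=\int_{[0,1]^{d-1}} h\,du .
$$

The function $H$ is admissible and $H(e)=0$. Moreover $H\le(1-y)h$, with equality for $y\ge0$. The sets $S_\rho\cap\{h>t\}$ are convex, and $u$ is uniform under $U_\rho$. So (6.8) gives

$$
\int H\,dQ\le(1-\varepsilon)\bar h+o(1).\tag{6.11}
$$

Let $p=P(S_\rho)\ge1-D$. On $S_\rho\cap K$ we have $H\ge1-\sqrt\rho-(g/c)^r$. Also

$$
\int_{S_\rho}(g/c)^r\,dP\le c^{-r}|S_\rho|\le N\rho^{-1/2}|S_\rho|=o(1).
$$

Hence $\int_{S_\rho}H\,dP\ge p-o(1)$.

Both $h(u)$ and $\int_0^1(1-y)^df\,dy$ are nonincreasing functions of $k(u)$. Chebyshev's integral inequality and (6.9) therefore give

$$
\int_{\{y>0\}}H\,dP\ge\bar h\int_{\{y>0\}}(1-y)\,dP=\bar h(1-p-\varepsilon)+o(1).
$$

Add the last two bounds and compare with (6.11) through (2.2). This yields $p(1-\bar h)\le o(1)$, so $\bar h\to1$.

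On rays with $h>0$ we have $g\le a(y+\sqrt\rho)$ for $y\ge0$. On all rays we have $g\ge ay$. Thus (6.9) gives

$$
D\ge\bar h\,a^{-r}\int_0^1(y+\sqrt\rho)^{-r}(1-y)^{d-1}dy,\qquad
\varepsilon+o(1)\le a^{-r}\int_0^1y^{1-r}(1-y)^{d-1}dy .
$$

The ratio of the first integral to the second tends to $\kappa$. Hence $D\ge\kappa\varepsilon$. $\square$

## 7. Appendix

### 7.1. An inequality for convex minorants

The following lemma supplies the sharp constant. Its special case, Corollary 7.2, also follows from monotonicity of mixed volumes (Schneider, 2014, Section 5.1). The proof combines points that share a supporting slope, a device familiar from Alesker, Dar and Milman (1999).

**Lemma 7.1.** *Let $K\subset\mathbb R^d$ be a polytope, $g:K\to[0,\infty)$ polyhedral convex, and $G:K\to[0,\infty]$ closed convex. Let $a>0$ and $0\le r<1$. Let $w$ be the greatest convex minorant of $(g+a)\wedge(g\vee G)$, and put $H=(w-g)/a$.*

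*Then $w$ is closed, $0\le H\le1$, and $H=0$ on $\{G\le g\}$. There is a Borel set $S$, with $\{g+a<G\}\subset S\subset\{g<G\}$ up to null sets, such that*

$$
\int_Sw^{-r}\le\Big(1+\frac d{1-r}\Big)\int_SHw^{-r}.
$$

**Proof.** Put $v_1=g+a$ and $v_0=g\vee G$. With the convention $0\cdot\infty=0$,

$$
w(x)=\min\{\eta v_1(z)+(1-\eta)v_0(z'):\ x=\eta z+(1-\eta)z',\ z,z'\in K,\ 0\le\eta\le1\}.
$$

The cost is lower semicontinuous on a compact set. So the minimum is attained and $w$ is closed. The assertions about the values of $H$ follow from $g\le w\le v_0\wedge v_1$. For the inequality we may assume $|K|>0$.

Let $\eta(x)$ be the largest weight $\eta$ in an optimal representation of $x$. By compactness and continuity of $w$, this function is upper semicontinuous. Convexity of $g$ gives $w\ge g+a\eta$, so $\eta\le H$. Also $\eta>0$ wherever $v_1<v_0$.

Let $S$ be the set of interior points of $K$ at which $\eta>0$ and $w$ is differentiable. It satisfies the stated inclusions. The integral $I=\int_S\eta w^{-r}$ is finite, because $w\ge a\eta$.

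Call the projections of the extreme points of the epigraph of $v_1$ its vertices. Order them so that $v_1$ is nondecreasing. For $x\in S$, let $\ell_x$ be the affine function tangent to $w$ at $x$. It lies below $v_0$ and $v_1$.

Take an optimal representation of $x$ with weight $\eta(x)>0$. Its point $z$ must satisfy $v_1(z)=\ell_x(z)$. The contact set $F_x=\{v_1=\ell_x\}$ is therefore nonempty, and it is the convex hull of the vertices it contains. Let $z_x$ be the first such vertex. Since $v_0\ge0$,

$$
v_1(z_x)\le v_1(z)\le w(x)/\eta(x).\tag{7.1}
$$

Fix $0<t<1$, and put

$$
T_tx=(1-t)x+tz_x,\qquad\eta_t(x)=(1-t)\eta(x)+t .
$$

Mixing the representation of $x$ with $z_x$ represents $T_tx$ with weight $\eta_t(x)$. The cost of this representation is at most

$$
(1-t)w(x)+tv_1(z_x)=\ell_x(T_tx)\le w(T_tx).
$$

So it is optimal. Together with (7.1), this gives

$$
\eta(T_tx)\ge\eta_t(x),\qquad w(T_tx)\le w(x)\,\eta_t(x)/\eta(x).\tag{7.2}
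$$

We claim that $T_t$ is injective on $S$. For $x,x'\in S$, put $q=\nabla w(x)-\nabla w(x')$. Then $\langle q,x-x'\rangle\ge0$, and

$$
\langle q,z_x-z_{x'}\rangle=(v_1-\ell_x)(z_{x'})+(v_1-\ell_{x'})(z_x)\ge0 .
$$

If $T_tx=T_tx'$, both inner products vanish. Then $z_{x'}\in F_x$ and $z_x\in F_{x'}$. The ordering forces $z_x=z_{x'}$, and hence $x=x'$.

On each of finitely many Borel pieces of $S$, the map $T_t$ is a homothety of ratio $1-t$. Its image lies in $\{\eta>0\}$, which equals $S$ up to a null set. Injectivity and (7.2) therefore give

$$
I\ge(1-t)^d\int_S\eta_t^{1-r}\eta^r\,w^{-r}.
$$

Equivalently,

$$
\frac{(1-t)^{-d}-1}t\,I\ge\int_S\frac{\eta_t^{1-r}\eta^r-\eta}t\,w^{-r}.
$$

The integrand is nonnegative. Letting $t\searrow0$, Fatou's lemma yields

$$
d\cdot I\ge(1-r)\int_S(1-\eta)w^{-r}.
$$

Rearranging and using $\eta\le H$ completes the proof. $\square$

**Corollary 7.2.** *Let $K$ be a polytope and $A$ a closed convex set. The greatest convex minorant $h$ of $\mathbf 1_{K\setminus A}$ on $K$ is closed, and $|K\setminus A|\le(d+1)\int_{K\setminus A}h$.*

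**Proof.** In Lemma 7.1 take $r=0$, $g=0$ and $a=1$. Let $G$ be $0$ on $A$ and $\infty$ elsewhere. $\square$

### 7.2. Uniform convergence over convex sets

**Lemma 7.3** (Ranga Rao, 1962, Theorem 4.2). *If finite measures $\mu_n$ on $\mathbb R^d$ converge weakly to an absolutely continuous finite measure $\mu$, then $\|\mu_n-\mu\|_{\mathcal C}\to0$.*

## References

Alesker, S., Dar, S. and Milman, V. (1999). A remarkable measure preserving diffeomorphism between two convex bodies in $\mathbb R^n$. *Geom. Dedicata* **74** 201–212.

Baraud, Y. and Birgé, L. (2016). Rho-estimators for shape restricted density estimation. *Stochastic Process. Appl.* **126** 3888–3912.

Baraud, Y., Halconruy, H. and Maillard, G. (2022). Robust density estimation with the $\mathbb L_1$-loss. Applications to the estimation of a density on the line satisfying a shape constraint. arXiv:2205.10524.

Barber, R. F. and Samworth, R. J. (2021). Local continuity of log-concave projection, with applications to estimation under model misspecification. *Bernoulli* **27** 2437–2472.

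Birgé, L. (1997). Estimation of unimodal densities without smoothness assumptions. *Ann. Statist.* **25** 970–981.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Doss, C. R. and Wellner, J. A. (2016). Global rates of convergence of the MLEs of log-concave and $s$-concave densities. *Ann. Statist.* **44** 954–981.

Dudley, R. M. (2014). *Uniform Central Limit Theorems*, 2nd ed. Cambridge Univ. Press.

Dümbgen, L., Samworth, R. and Schuhmacher, D. (2011). Approximation by log-concave distributions, with applications to regression. *Ann. Statist.* **39** 702–730.

Han, Q. and Wellner, J. A. (2016). Approximation and estimation of $s$-concave densities via Rényi divergences. *Ann. Statist.* **44** 1332–1359.

Koenker, R. and Mizera, I. (2010). Quasi-concave density estimation. *Ann. Statist.* **38** 2998–3027.

Koenker, R. and Mizera, I. (2018). Shape constrained density estimation via penalized Rényi divergence. *Statist. Sci.* **33** 510–526.

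Polonik, W. (1995). Density estimation under qualitative assumptions in higher dimensions. *J. Multivariate Anal.* **55** 61–81.

Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.* **33** 659–680.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton Univ. Press.

Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press.

Seregin, A. and Wellner, J. A. (2010). Nonparametric estimation of multivariate convex-transformed densities. *Ann. Statist.* **38** 3751–3781.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.
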